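# Assured ReLU Architectures for Linear MPC by Deleting One Constraint at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the guarantee behind AReN, the algorithm of Ferlez and Shoukry that sizes a Rectified Linear Unit (ReLU) Neural Network (NN) so that it can exactly implement a linear Model Predictive Control (MPC) law. The original argument passes through the explicit MPC solution, Farkas' lemma, the lattice representation of Continuous Piecewise-Linear (CPWL) functions, and a count of regions in a hyperplane arrangement. We use none of these. Each constrained signal of the optimal trajectory equals the saturation of the value it would take if its own constraint were deleted. Iterating this identity produces a ReLU network with explicit weights, and that network fits inside the AReN architecture. We also obtain AReN's bound on the number of linear regions by a few lines of linear algebra.

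## 1 Introduction

A neural network can be trained to reproduce a controller exactly only if some choice of its weights does so. It is therefore useful to know before training that the chosen layer sizes admit such a choice. Ferlez and Shoukry [1] addressed this question for MPC of a Linear Time-Invariant (LTI) system with quadratic cost and bounded inputs and outputs. Their algorithm, AReN, counts certain feasible systems of linear inequalities and converts the count into an architecture. Their main result is that this count bounds the number of linear regions of the controller, and that the architecture can implement the controller exactly.

We prove this result for the same count and the same architecture, on the whole feasible set and with no nondegeneracy assumption. Our network comes from two observations:

- First, restoring a deleted two-sided constraint replaces the optimal value of the constrained signal by its saturation, which costs two ReLUs.
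- Second, the optimizer is a fixed linear function of the state and of the optimal values of *all* the constrained signals. We therefore never need to know which constraints are active.

**Related work:** The proof in [1] starts from the theorem of Bemporad et al. [2] that the MPC law is CPWL. It counts affine pieces using the KKT conditions and Farkas' lemma. It then applies the lattice representation of Tarela and Martínez [3] (see also Ovchinnikov [4]) and bounds the number of lattice terms by means of a hyperplane arrangement. The exact networks of Karg and Lucia [5] and the general size bounds of Chen, Garudadri and Rao [6] also start from a CPWL description and rely on a representation theorem for such functions. Li and You [7] obtain sizes that do not involve the number of regions, but their networks are approximate. Our proof needs neither a CPWL description nor a representation theorem.

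Closer in spirit are the exact descriptions of MPC by an algebraic loop of saturations [8] and by an implicit neural network [9]. These leave a fixed-point equation to be solved, whereas our recursion ends after finitely many layers. The principle behind the first observation is classical: a new constraint either leaves the optimizer unchanged or becomes tight. It underlies Seidel's linear programming algorithm [10], for example. The use of linearly independent active constraints in Section 4 is also standard [2, 11]. Our contribution is to combine the two observations into a feedforward network and to deduce the AReN guarantee from it. The bibliography of [12] lists a work entitled *Exact Feedforward Neural Network Representations of Multi-Parametric Quadratic Programs with Applications to Explicit MPC*. We have not seen its text and claim no priority over it.

## 2 Problem Formulation

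### 2.1 Dynamical Model and MPC Controller

Consider the system $x(t+1)=Ax(t)+Bu(t)$, $y(t)=Cx(t)$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. At a state $x$, MPC chooses a stacked input sequence $U$ that minimizes $\frac12U^{\mathsf T}HU+x^{\mathsf T}FU$, where $H$ is positive definite. The predicted inputs and outputs are subject to constant lower and upper bounds. The control $\mu_{\rm MPC}(x)$ is the first input of the optimal sequence.

As in [1, 2], put $z=U+H^{-1}F^{\mathsf T}x$. Each constrained scalar signal is linear in $(z,x)$, so the problem becomes

$$
\min_z\ \tfrac12z^{\mathsf T}Hz\qquad\text{subject to}\qquad a_j\le g_jz+d_jx\le b_j,\quad j=1,\dots,\rho/2, \tag{1}
$$

for row vectors $g_j$ and $d_j$. We also write these constraints as $Gz\le W+Sx$, where the $\rho$ rows of $G$ are the vectors $\pm g_j$. Let $X$ be the convex set of states at which (1) is feasible.

A constraint with $g_j=0$ only restricts $X$. We number the signals so that $g_1,\dots,g_r$ are the nonzero rows and the first $m$ signals are the components of the first input. Thus $\mu_{\rm MPC}(x)$ consists of the first $m$ signals at the optimizer.

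We write $[r]=\{1,\dots,r\}$ and $\sigma(t)=\max\{t,0\}$. The notation $G_\alpha$ means the rows of $G$ indexed by $\alpha$, and likewise for other data matrices.

### 2.2 Neural Network Architecture

In [1], an architecture is a list of dimensions of fully connected layers, whose weights and biases are free. The architecture $\mathrm{Arch}(\Theta_{N,M})$ is sized for $M$ parallel $N$-input minimum trees followed by an $M$-input maximum tree, with four ReLUs per node. We describe it as follows.

**Definition 1 (AReN Architecture).** A *stage of width $w$* consists of an affine map, a layer of $4w$ ReLUs, and an affine map to $w$ outputs. The architecture $\mathrm{Arch}(\Theta_{N,M})$ is an affine input layer $\mathbb R^n\to\mathbb R^{mNM}$, followed by stages of widths

$$
mM\lceil N/2^k\rceil,\qquad k=1,\dots,\lceil\log_2N\rceil, \tag{2}
$$

and then by stages of widths $m\lceil M/2^k\rceil$, $k=1,\dots,\lceil\log_2M\rceil$.

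In [1] a stage is entered through $2w$ linear units. This is no restriction, since the preceding layer has at most $2w$ outputs. Our arguments use only lower bounds on the number and widths of stages, so they also cover the more generous list of tree dimensions displayed in [1].

### 2.3 Main Result

**Definition 2 (AReN Count).** Let $V=GH^{-1}G^{\mathsf T}$. A set $\alpha\subseteq[\rho]$ is *feasible* if $V_\alpha\chi>0$ componentwise for some vector $\chi$; the empty set is feasible. Let $\mathscr I$ be the family of maximal feasible sets. The number of feasible sets is

$$
N_{\rm est}=\Big|\bigcup_{\alpha\in\mathscr I}2^\alpha\Big|\le\sum_{\alpha\in\mathscr I}2^{|\alpha|}.
$$

Up to the sign of $\chi$, this is the test performed by [1, Algorithm 2]. The weak inequality in [1, Definition 5] can only increase the count, so the theorem below covers that version too.

As in [1], we identify the maximal linear regions of $\mu_{\rm MPC}$ with its *local linear functions*, the affine maps that agree with it on a nonempty open set.

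**Theorem 1 (AReN Guarantee [1]).**

*(a) The controller $\mu_{\rm MPC}$ has at most $N_{\rm est}$ maximal linear regions.*

*(b) Whenever $M\ge N\ge N_{\rm est}$, some choice of weights in $\mathrm{Arch}(\Theta_{N,M})$ computes $\mu_{\rm MPC}(x)$ for every $x\in X$.*

Part (a) is [1, Theorem 5]. AReN returns the architecture with $N=N_{\rm est}$ and $M=\sum_{i=0}^n\binom Ni>N$, so part (b) shows that it solves [1, Problem 1].

## 3 Framework

### 3.1 Deleting One Constraint

Fix $x\in X$. For $I\subseteq[r]$, let $z_I$ be the minimizer of (1) when only the constraints in $I$ are imposed. It exists and is unique, because $H$ is positive definite and the feasible set is nonempty, closed and convex. In particular, $z_\emptyset=0$, and $z_{[r]}$ solves (1).

Let $\Gamma$ and $D$ be the matrices with rows $g_j$ and $d_j$, $j\in[r]$. For nonempty $I$, define

$$
T_I=H^{-1/2}\big(\Gamma_IH^{-1/2}\big)^{+},
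$$

where $^+$ denotes the pseudoinverse. Whenever the system $\Gamma_Iz=e$ is consistent, $T_Ie$ is its solution with the least value of $z^{\mathsf T}Hz$. The matrix $T_I$ does not depend on $x$. Finally, saturation to the interval $[a_j,b_j]$ is the function

$$
\operatorname{sat}_j(t)=a_j+\sigma(t-a_j)-\sigma(t-b_j). \tag{3}
$$

**Proposition 1.** *Let $I\neq\emptyset$, and let $c_I$ be the vector of optimal signals $c_{I,j}=g_jz_I+d_jx$, $j\in I$. Then*

$$
c_{I,j}=\operatorname{sat}_j\big(g_jz_{I\setminus\{j\}}+d_jx\big)\qquad\text{for all } j\in I, \tag{4}
$$

$$
z_I=T_I\,(c_I-D_Ix). \tag{5}
$$

*Proof.* Put $z'=z_{I\setminus\{j\}}$ and $t=g_jz'+d_jx$. If $t\in[a_j,b_j]$, then $z_I=z'$ and (4) holds.

Suppose that $t>b_j$. Then $z'\ne z_I$, so $z'$ has strictly smaller cost than $z_I$. A step from $z_I$ towards $z'$ therefore lowers the cost, by convexity. It also preserves the constraints in $I\setminus\{j\}$ and increases signal $j$. If $c_{I,j}<b_j$, a short enough step would preserve constraint $j$ as well, contradicting the optimality of $z_I$. Hence $c_{I,j}=b_j=\operatorname{sat}_j(t)$. The case $t<a_j$ is symmetric.

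For (5), every solution of $\Gamma_Iz=c_I-D_Ix$ satisfies the constraints in $I$, and $z_I$ is one of these solutions. It is therefore the solution of least cost. ∎

For example, take two bounded scalar inputs, no output constraints, and $H=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. With $p=Dx$, Proposition 1 gives

$$
\mu_{\rm MPC}(x)=\operatorname{sat}_1\!\Big(p_1+\tfrac12\big(p_2-\operatorname{sat}_2(p_2)\big)\Big).
$$

### 3.2 Structure of the Network

Equation (5) is linear and equation (4) is a saturation. One stage can therefore pass from all sets of size $k-1$ to all sets of size $k$.

**Theorem 2.** *If $N,M\ge2^r$, then some choice of weights in $\mathrm{Arch}(\Theta_{N,M})$ computes $\mu_{\rm MPC}$ on $X$.*

*Proof.* Let $s_0=Dx$. For $1\le k\le r$, let $s_k$ list $Dx$ together with the vectors $c_I$ for all $|I|=k$. By (4), (5) and $z_\emptyset=0$, each entry of $s_k$ is either a copy of an entry of $s_{k-1}$ or the saturation of a fixed linear function of $s_{k-1}$. Either operation takes two ReLUs, by (3) and the identity $t=\sigma(t)-\sigma(-t)$. So a stage can map $s_{k-1}$ to $s_k$ if its width is at least the length of $s_k$. That length is

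$$
r+k\binom rk=r+(r-k+1)\binom r{k-1}\le2^{r-1}+2^{r-k}\,2^{r-1}\le2^{2r-k}.
$$

By (2), there are at least $r$ stages, and the $k$th has width at least $MN/2^k\ge2^{2r-k}$ for $k\le r$. Let the input layer compute $s_0$ and let stage $k$ compute $s_k$, with all unused weights set to zero. The list $s_r$ contains $\mu_{\rm MPC}(x)=(c_{[r],1},\dots,c_{[r],m})$. The remaining stages have width at least $m$, so they can copy this vector to the output. ∎

With the unused units and copying stages removed, this network has $r$ hidden layers and at most $r2^r+2r^2$ ReLUs, whatever the state dimension.

## 4 Bounding the Number of Linear Regions

It remains to compare $N_{\rm est}$ with the number of regions and with $2^r$.

*Proof of Theorem 1(a).* Suppose the rows of $G_\alpha$ are linearly independent. Then the square submatrix $G_\alpha H^{-1}G_\alpha^{\mathsf T}$ of $V_\alpha$ is invertible, so $V_\alpha\chi=\mathbf 1$ has a solution and $\alpha$ is feasible. For such an $\alpha$, let $\zeta_\alpha(x)$ be the least-cost solution of

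$$
G_\alpha z=W_\alpha+S_\alpha x, \tag{6}
$$

with $\zeta_\emptyset=0$. This defines at most $N_{\rm est}$ affine maps $\zeta_\alpha$.

Now let $z^*$ solve (1) at $x\in X$, and let $\alpha$ index a basis among the rows of $G$ whose constraints are tight at $z^*$. Small displacements of $z^*$ within (6) keep the tight constraints tight and the others slack. Thus $z^*$ is a local minimizer of the cost on (6), and convexity gives $z^*=\zeta_\alpha(x)$.

Consequently, at every point of $X$ the controller agrees with one of at most $N_{\rm est}$ fixed affine maps. Every local linear function is one of these maps, because finitely many proper affine subspaces cannot cover a nonempty open set. ∎

*Proof of Theorem 1(b).* For each $j\in[r]$, the matrix $V$ has the two rows $\pm g_jH^{-1}G^{\mathsf T}$. They are nonzero because $g_jH^{-1}g_j^{\mathsf T}>0$. Choose $\chi$ orthogonal to none of these rows. One row of each pair is then positive on $\chi$, which gives a feasible set of size $r$. All its subsets are feasible, so $M\ge N\ge N_{\rm est}\ge2^r$, and Theorem 2 applies. ∎

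This completes the proof of the main result.

## 5 Discussion: Lattice and Hinging Hyperplane Implementations

On the way to its main result, [1] also states that $\mathrm{Arch}(\Theta_{N,M})$ implements arbitrary CPWL functions [1, Theorems 2, 3 and 7]. Theorem 1 no longer depends on these statements, but we include direct proofs for completeness.

Let $\mathcal D\subseteq\mathbb R^n$ be convex with nonempty interior, and let $\ell_1,\dots,\ell_N$ be distinct affine functions. The *unique-order regions* are the open cells into which the hyperplanes $\{\ell_i=\ell_j\}$ cut the interior of $\mathcal D$. For nonempty $s\subseteq[N]$, write $\ell_s=\min_{i\in s}\ell_i$.

**Theorem 3.** *Let $f:\mathcal D\to\mathbb R$ be continuous, with $f(x)\in\{\ell_1(x),\dots,\ell_N(x)\}$ for every $x$, and let $\overline N\ge N$. Then $\mathrm{Arch}(\Theta_{\overline N,M})$, with $m=1$, implements $f$ on $\mathcal D$ if either*

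*(a) $M$ is at least the number of unique-order regions, or*

*(b) $M\ge\sum_{i=0}^n\binom Ni$.*

Part (a) is the lattice theorem [3, 4], and we claim no novelty for its proof. Part (b) does not follow from (a) by counting regions, since there may be $\binom N2$ hyperplanes rather than $N$. We use instead the hinging hyperplane form of Wang and Sun [13], as refined by Koutschan et al. [14]. We derive that form from the linear dependence used in [14] and the Heaviside relations of Varchenko and Gelfand [15].

*Proof of (a).* Fix $x\in\mathcal D$ and let $s=\{i:\ell_i(x)\ge f(x)\}$, so that $\ell_s(x)=f(x)$. We claim that $\ell_s\le f$ on $\mathcal D$.

Suppose $\ell_s(y)>f(y)$, and let $p$ be the last point of the segment from $x$ to $y$ at which $\ell_s=f$. Some $\ell_j$ agrees with $f$ along a sequence of later points tending to $p$. At those points $\ell_j<\ell_s$, so $j\notin s$. The concave function $\ell_s-\ell_j$ is then positive at $x$ and at a point beyond $p$, but zero at $p$. This is impossible.

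On a unique-order region, continuity forces $f$ to equal a single $\ell_i$, so $s$ is constant there. These regions are dense in $\mathcal D$. Hence $f$ is the maximum of at most $M$ functions $\ell_s$. The minimum and maximum trees compute this expression, with arguments repeated to fill their inputs. ∎

*Proof of (b).* Consider the pairs $(x,t)\in\mathcal D\times\mathbb R$ with $t\ne\ell_i(x)$ for all $i$, and put $h_i=\mathbf 1[\ell_i(x)>t]$. The pairs with a given pattern $(h_1,\dots,h_N)$ form a convex set, on which $f(x)-t$ is continuous and nonzero. Thus $\mathbf 1[f(x)>t]$ depends only on the pattern, and so it is a multilinear polynomial in the $h_i$.

If $|s|>n+1$, some nontrivial combination $\sum_{i\in s}\gamma_i(\ell_i(x)-t)$ is constant, and we may take the constant to be nonnegative. Its nonzero terms cannot all be negative, so

$$
\prod_{i\in s,\ \gamma_i\le0}h_i\prod_{i\in s,\ \gamma_i>0}(1-h_i)=0 .
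$$

This expresses $\prod_{i\in s}h_i$ through monomials of lower degree. Repeating the reduction gives

$$
\mathbf 1[f(x)>t]=\beta_\emptyset+\sum_{1\le|s|\le n+1}\beta_s\,\mathbf 1[\ell_s(x)>t].
$$

Letting $t\to\pm\infty$ shows that $\beta_\emptyset=0$ and $\sum_s\beta_s=1$. Integrating over $t\ge t_0$, for any $t_0<\min_i\ell_i(x)$, then gives

$$
f=\sum_{1\le|s|\le n+1}\beta_s\,\ell_s . \tag{7}
$$

To implement (7), we may assume $N\ge2$. Put $q=\min\{n,N-1\}$ and choose $k$ with $2^{k-1}\le q<2^k$; then $k\le\lceil\log_2\overline N\rceil$. The input layer computes the $\ell_i$. Each stage $i<k$ takes pairwise minima to compute all $\ell_s$ with $|s|\le2^i$. There are at most $M$ of these, so they fit.

Each $\ell_s$ in (7) has $|s|\le q+1\le 2^k$, so it equals $\min\{v,v'\}=v-\sigma(v-v')$ for two available outputs $v,v'$. The number of terms in (7) is at most

$$
M-1+\binom N{q+1}\le M-1+M\,\frac{N-q}{q}=\frac{MN}{q}-1 .
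$$

Stage $k$ has at least $4MN/2^k\ge2MN/q$ ReLUs. This allows one for each term and two for the combined linear part. Stage $k$ can therefore output $f$, and later stages copy it. ∎

The network of Section 3 uses its stages for saturations, as [1, Problem 1] permits. One may instead keep the minimum and maximum weights fixed. The controller is continuous by Theorem 2, and Section 4 supplies its affine pieces. When $X$ has nonempty interior, Theorem 3(a) therefore gives such an implementation of each component of $\mu_{\rm MPC}$, with $\overline N=N_{\rm est}$ and $M$ any bound on the number of unique-order regions.
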